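# How Not to Pre-Sort: Optimal Contextual Packaging with Unknown Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual packaging problem of Gong and Johnson, a provider pays a known cost for each packaging option and a known penalty when a shipment fails. The failure probability is unknown, but it rises with the severity of the context and falls with the strength of the option. Their analysis takes the orderings of contexts and options as given.

We determine the minimax regret, up to logarithmic factors, when both, one or neither of the orderings is known. Our main result is an algorithm for $N$ contexts, $K$ actions and arbitrary known costs. It is given no ordering and has regret $\tilde O(\sqrt{NT}+K^{1/3}T^{2/3})$, where existing methods give $\tilde O(\sqrt{NKT})$. Ignorance of the context ordering therefore costs only an additive $\sqrt{NT}$, whatever the number of actions. An unknown action ordering, in contrast, is worth nothing in the worst case. The algorithm rests on a combinatorial lemma that turns the known cost table into short lists of actions to explore.

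**Key words:** Contextual packaging, Contextual bandits, Conditional one-sided feedback, Permutation-based models, Minimax regret

## 1. Introduction

A provider that ships perishable goods must choose insulation and coolant for every box. It knows the price of each option and of a spoiled delivery. It does not know how often each option fails on each route, and it sees an outcome only for the option it used.

Gong and Johnson formulate this as the *contextual packaging* problem. They observe that failures are monotone: an option that fails would also fail in a harsher context, and so would any weaker option. They call the resulting inferences *conditional one-sided feedback*. They give an $\Omega(T^{2/3})$ regret lower bound under this structure. Under the separate assumption that the optimal action is monotone in the context, they obtain $\tilde O(K^5\sqrt T)$ regret. Throughout, they assume that an ordering $\psi$ of the contexts and an ordering $\phi$ of the actions have already been learned correctly.

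### 1.1. Motivation

These orderings are hard to obtain. Gong and Johnson report that historical failures are rare and are confounded by past packaging decisions, so that a regression makes hot weather look protective. They correct for this by adding synthetic failures to the data. Their regret guarantees do not cover that step.

We ask what can be achieved by a provider who knows only that the orderings exist. It could treat the $N$ contexts as unrelated bandit problems, at regret $\sqrt{NKT}$. To do better it must share information between contexts, and two obstacles arise. A context may appear too rarely to try more than a few actions. Costs also vary with the context, so contexts with identical failure probabilities can have unrelated optimal actions.

### 1.2. Our Work

We assume no smoothness, no convexity and no monotonicity of the optimal action.

- **The context ordering need not be supplied.** Theorem 4 gives regret $\tilde O(\sqrt{NT}+K^{1/3}T^{2/3})$ on every fixed sequence of contexts, with neither ordering known. For $N=T^{2/3}$ and $K=T^{1/3}$, separate learning has linear regret and our bound is $\tilde O(T^{5/6})$.
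- **The bounds are tight in all three parameters.** Table 1 gives the minimax regret in all four states of knowledge.
- **The two orderings play different roles.** The upper bounds in the right column of Table 1 never use monotonicity in the action. In the worst case, that property helps only when its ordering is known.
- **Seeing the costs in advance matters.** If contexts arrive in an arbitrary order and their costs are revealed only on arrival, the regret can return to $\Omega(\sqrt{NKT})$ (Theorem 2).

| | Action ordering known | Action ordering unknown |
|---|---|---|
| **Context ordering known** | $\Phi(\min\{N,K\})$ | $\Phi(K)$ |
| **Context ordering unknown** | $\sqrt{NT}+\Phi(\min\{N,K\})$ | $\sqrt{NT}+\Phi(K)$ |

**Table 1.** Minimax regret up to logarithmic factors for I.I.D. contexts, where $\Phi(d)=\min\{\sqrt{NKT},\,d^{1/3}T^{2/3}\}$. Theorem 1 gives the lower bounds, and Theorems 3 and 4 give the upper bounds. The bottom row also holds for arbitrary fixed context sequences.

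Our results are statistical. The logarithmic factors are large, and for general cost tables the main algorithm takes exponential time. Remark 1 gives a polynomial-time case.

### 1.3. Paper Layout

Section 2 reviews related work and Section 3 states the model. Section 4 develops the structure we use and proves the lower bounds. Section 5 presents the main algorithm, and Section 6 concludes. Deferred proofs are in the appendices.

## 2. Literature Review

### 2.1. Contextual Bandits

General algorithms have regret of order $\sqrt{KT\log|\mathcal F|}$ for a class $\mathcal F$ of policies or models (Auer et al. 2002, Foster and Rakhlin 2020). An unknown ordering of $N$ contexts forces $\log|\mathcal F|=\Omega(N)$, so these bounds do not improve on $\sqrt{NKT}$.

The closest earlier result is that of Chatterjee and Sen (2021). They obtain the optimal rate in $T$ for rewards that are monotone in an observed scalar context, and Theorem 3(b) adapts their confidence-band approach. Ma and Cai (2025) learn an unknown ordering that is linear in observed features. For a single context, the $T^{2/3}$ rate for threshold feedback goes back to Kleinberg and Leighton (2003).

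Multi-user bandits share information through low rank (Jain and Pal 2023) or a small number of latent clusters (Pal et al. 2023). Our matrix of expected costs can have full rank and $N$ distinct rows.

### 2.2. Unknown Orderings and List Learning

Matrices that are monotone up to unknown permutations have been studied for estimation and ranking (Flammarion et al. 2019, Mao et al. 2020, Pilliat et al. 2023), including with adaptive sampling (Saad et al. 2023). Those objectives do not charge for sampling a poor action. Our algorithm never estimates the permutation.

We borrow four techniques.

- Lemma 1 is a fingerprint argument in the style of Kleitman and Winston (1982).
- Narrowing many labels to a short list is a theme of multiclass learning (Brukhim et al. 2022).
- Our advisers use the online greedy scheme of Streeter and Golovin (2008), with exponential weights (Freund and Schapire 1997).
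- Random action subsets limit the number of solutions, in the spirit of Valiant and Vazirani (1986).

## 3. Problem Formulation

There are contexts $x\in[N]$ and actions $a\in[K]$, with $1\le N\le T$ and $2\le K\le T$. In round $t$ the provider sees $x_t$, chooses $a_t$, and observes whether a failure occurs. It pays

$$\mathrm{Cost}_t=c(x_t,a_t)+Q(x_t,a_t)\,\mathbf 1\{\xi_t\le p(x_t,a_t)\},$$

where the $\xi_t$ are independent and uniform on $[0,1]$. Here $c$ combines the material and environmental costs, and $Q$ is the failure penalty. The tables $c$ and $Q$ are known. They are arbitrary subject to $c,Q\ge0$ and $c+Q\le1$. The table $p$ is unknown.

Write $\ell=c+Qp$ and $V(x)=\min_a\ell(x,a)$. The regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(\ell(x_t,a_t)-V(x_t)\big).$$

Contexts are either I.I.D. from an unknown distribution or form an unknown sequence fixed before play. An upper bound for the second case also holds in the first.

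We set $\lambda=\lceil20\log_2T\rceil$. The notation $\tilde O$ hides absolute constants and fixed powers of $\lambda$.

## 4. Structural Properties

### 4.1. Conditional One-Sided Feedback

**Property 1 (Ordered Contexts).** There is an ordering $\psi$ such that $\psi(x)\le\psi(x')$ implies $p(x,a)\le p(x',a)$ for all $a$.

**Property 2 (Ordered Actions).** There is an ordering $\phi$ such that $\phi(a)\le\phi(a')$ implies $p(x,a)\ge p(x,a')$ for all $x$.

These are the conditions from which Gong and Johnson derive conditional one-sided feedback. Any counterfactual outcome the provider can deduce is a function of the observed outcome and the orderings it knows. We may therefore regard the observed outcome as the only feedback. Table 1 assumes both properties and varies what the provider is told.

### 4.2. From Costs to Menus

Fix an integer $G\ge1$ and let $\delta=1/G$. Define the rounded cost

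$$\tilde\ell(x,a)=c(x,a)+Q(x,a)\,\delta\lfloor p(x,a)/\delta\rfloor,\qquad \tilde V(x)=\min_a\tilde\ell(x,a).$$

Then $\ell-\delta\le\tilde\ell\le\ell$. We call $a$ a *$\theta$-hit* for $x$ if $\tilde\ell(x,a)\le\theta$.

Let $j(x,a,\theta)$ be the largest $j\in\{0,\dots,G\}$ with $c(x,a)+Q(x,a)j\delta\le\theta$, or $-1$ if there is none. The provider can compute this number. Call a pair $(a,j)$ an *item*, and define

$$\mathrm{reach}(a,j)=\{x:\lfloor p(x,a)/\delta\rfloor\le j\}.$$

Action $a$ is a $\theta$-hit for $x$ exactly when $x\in\mathrm{reach}(a,j(x,a,\theta))$.

By Property 1, every reach is an initial segment of the context ordering, so the reaches are nested. Rank the items so that a larger reach is better, breaking ties in a fixed way. The provider does not know this ranking.

For nonempty $A\subseteq[K]$, the *menu* of $(x,\theta,A)$ is the known set $\{(a,j(x,a,\theta)):a\in A\}$. Its *leader* is the action whose item is best. By construction,

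$$\text{if }A\text{ contains a }\theta\text{-hit for }x,\text{ then the leader is a }\theta\text{-hit for }x.\tag{1}$$

### 4.3. Short Lists

**Toy Example.** Let $N=K$. Action $a$ succeeds exactly in the contexts $x\ge a$, and context $x$ can afford only the actions $x,\dots,K$. Each context has one affordable action that succeeds, and no two contexts have the same one. Copying another context's solution is useless. However, the affordable sets are nested. The best action in one set is either its extra element or the best action in the next set. The overlap between menus thus restricts where their leaders can be.

Such a restriction holds for every family of menus.

**Lemma 1.** *Let $F_1,\dots,F_n$ be nonempty subsets of a set of $D$ items, and let $h\ge1$ be an integer. There is a family $\mathcal H$ of maps $H$, each assigning to every $y\in[n]$ a list $H(y)\subseteq F_y$ of size at most $h$, such that*

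$$\ln|\mathcal H|\le\frac Dh\ln(nD).$$

*The family depends only on the sets and on $h$. For every ranking of the items, some $H\in\mathcal H$ has the best item of $F_y$ in $H(y)$ for all $y$.*

*Proof.* Consider the following procedure. Start with $W$ equal to the set of all items. Call $y$ *open* while $|F_y\cap W|>h$. At the first moment that $y$ is not open, set $H(y)=F_y\cap W$. While an open index exists, choose an open $z$ and an item $e\in F_z\cap W$, and delete $F_z\setminus\{e\}$ from $W$.

Each step deletes at least $h$ items, so there are at most $D/h$ steps. Each step has at most $nD$ choices. Let $\mathcal H$ be the set of possible outputs. It satisfies the size bound.

Now fix a ranking. We make the choices so that $W$ always contains the best item of every open set. Choose the open $z$ whose best item is worst, and let $e$ be that item. Every deleted item is strictly worse than $e$, and hence strictly worse than the best item of each set that was open before the step. All those best items survive the step, including those of the sets that have just closed. The resulting $H$ has the required property. □

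The algorithm uses Lemma 1 as follows. Finding a leader in a list of length $L$ takes about $L$ tests. Shortening all the lists by a logarithmic factor requires learning only $\tilde O(D/L)$ bits. The product is $\tilde O(D)$ at every length $L$, and it depends only logarithmically on the number of contexts.

### 4.4. Negative Results from Table 1

#### 4.4.1. Regret Lower Bounds

**Theorem 1.** *Under Properties 1 and 2 with I.I.D. contexts, the minimax regret is*

*(a) $\Omega(\Phi(\min\{N,K\}))$ if both orderings are known;*

*(b) $\Omega(\Phi(K))$ if only the context ordering is known;*

*(c) $\Omega(\sqrt{NT})$ if only the action ordering is known.*

**Theorem 2.** *Let $N\le K/2$ and $T\ge NK$. Suppose the context sequence is fixed arbitrarily, and $c(x,\cdot)$ is revealed only when $x$ first arrives. Then the minimax regret under Properties 1 and 2 is $\Omega(\sqrt{NKT})$, even if the context ordering is known.*

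For $N=K/2$ and $T=K^2$, Theorem 2 gives linear regret. When the cost table is available from the start, Theorem 4 gives $\tilde O(T^{5/6})$.

Both theorems use a standard testing bound. Its proof and the proof of Theorem 2 are in Appendix A.

**Lemma 2.** *Let contexts be uniform on $[n]$, let the costs be fixed, and let $p_0$ take values in $[3/8,5/8]$. Draw actions $a^*_1,\dots,a^*_n$ so that each, given the others, is uniform on a set of size at least $k\ge2$. Put*

$$p(x,a)=p_0(x,a)-\Delta\mathbf 1\{a=a^*_x\}.$$

*Suppose $\ell(x,a)-V(x)\ge\Delta/2$ whenever $a\ne a_x^*$. If $\Delta\le1/8$ and $\Delta^2T\le nk/48$, then every algorithm has expected regret at least $\Delta T/8$.*

*Proof of Theorem 1.* In (a) and (b) we take $p_0=1/2+\Delta\sigma$ for an integer table $\sigma$, with $Q=1/2$ and $c=(1-p_0)/2$. Then $\ell(x,a)=1/2-(\Delta/2)\mathbf 1\{a=a_x^*\}$. Unused contexts are copies of context $n$ with probability zero.

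**(a)** Take integers $n\le N$, $k\ge2$ and $g\ge1$ with $gk\le K$ and

$$nk\max\{k,n/g\}^2\le108\,T.\tag{2}$$

Let $\sigma(x,a)=\lfloor(x-a)/g\rfloor$ for $a\le gk$, and $\sigma(x,a)=-k-1$ otherwise. Draw the $a_x^*$ independently and uniformly from the $k$ actions $a\le gk$ with $a\equiv x\pmod g$.

The table $\sigma$ is nondecreasing in $x$ and nonincreasing in $a$. At each eligible pair $(x,a)$, it drops by at least one when $x$ decreases or $a$ increases. Hence $p$ satisfies both properties in the natural orderings.

Set $\Delta=\sqrt{nk/T}/200$. Since $|\sigma|\le2\max\{k,n/g\}$, condition (2) gives $\Delta|\sigma|\le1/8$. Lemma 2 yields regret $\Omega(\sqrt{nkT})$.

To choose the parameters, put $\tau=(T/\min\{N,K\})^{1/3}\ge1$.

- If $N\le K$, take $n=N$, $k=\min\{K,\lceil2\tau\rceil\}$ and $g=\lfloor K/k\rfloor$. Then $n/g\le2k$, so (2) holds, and $nk\ge N\min\{K,\tau\}$.
- If $N>K\ge\tau$, make the same choice with $n=K$. Then $nk\ge K\tau$.
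- If $N>K$ and $\tau>K$, take $k=K$, $g=1$ and $n=\min\{N,\lceil\tau\rceil\}$. Then (2) holds and $nk\ge K\min\{N,\tau\}$.

In each case $\sqrt{nkT}\ge\Phi(\min\{N,K\})$.

**(b)** If $K<2N$, part (a) suffices. Otherwise let $n=\min\{N,\lceil(T/K)^{1/3}\rceil\}$. Form groups $1,\dots,2n$ of $\lfloor K/(2n)\rfloor$ actions each, and put any remaining actions in group $2n+1$. Let $\sigma(x,a)=x-\mathrm{group}(a)$.

Draw the $a_x^*$ uniformly subject to lying in distinct groups among the first $2n$. Given the others, each is uniform on $n+1$ groups, and hence on at least $\max\{2,K/4\}$ actions.

Property 1 holds in the natural ordering. For Property 2, order the actions by group and place each $a_x^*$ last in its group. This is possible because the groups are distinct. Lemma 2 with $\Delta=\sqrt{nK/T}/200$ gives regret $\Omega(\sqrt{nKT})=\Omega(\Phi(K))$.

**(c)** Let contexts be uniform on $[N]$, let $\Delta=\sqrt{N/T}/8$, and draw independent uniform signs $\zeta_x$. Set $Q=1/2$. For action 1, set $p(x,1)=1/2+\zeta_x\Delta$ and $c(x,1)=0$. For $a\ge2$, set $p(x,a)=1/4$ and $c(x,a)=1/8$. Sorting the contexts by sign gives Property 1, and Property 2 holds in the natural ordering.

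Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $24\Delta^2T/N=3/8$. By Pinsker's inequality, the total variation distance is below $1/2$. In every round, the provider therefore makes the wrong choice between action 1 and the rest with probability at least $1/4$. Each wrong choice costs $\Delta/2$. □

#### 4.4.2. Simple Procedures

**Theorem 3.** *The following regret bounds are achievable:*

*(a) $\tilde O(\sqrt{NKT})$ on every fixed context sequence, with no structure;*

*(b) $\tilde O(K^{1/3}T^{2/3})$ for I.I.D. contexts, under Property 1 with $\psi$ known;*

*(c) $\tilde O(N^{1/3}T^{2/3})$ on every fixed context sequence, under Property 2 with $\phi$ known.*

The proof is in Appendix B. None of these procedures shares information between contexts without being told their order.

## 5. Main Algorithm

We now assume only Property 1, with $\psi$ unknown. Set

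$$G=\Big\lceil\min\big\{\sqrt{T/N},\,(T/K)^{1/3}\big\}\Big\rceil,\quad \delta=\frac1G,\quad S=\lceil T/N\rceil,\quad R=16\lambda^3,\quad I=\lceil\log_2K\rceil.$$

**Runs.** Cut the arrivals of each context into consecutive *runs* of $S$ arrivals, the last of which may be shorter. There are at most $2N$ runs. Each run executes Algorithm 1 on its own arrivals until they are used up. It holds an incumbent action $b$ and an upper bound $v$ on that action's rounded cost. In each *phase* it tries to lower $v$.

**Action subsets.** Draw one uniformly random permutation of the actions, shared by all runs. For $1\le i\le I$, let $A_i$ consist of its first $\min\{2^i,K\}$ actions. Let $A_0=\emptyset$.

**Tests.** A test of action $a$ has a threshold $\theta$ and a tolerance $\eta\ge4\delta$. It plays $a$ up to $m=\lceil16\lambda/\eta^2\rceil$ times. It *rejects* as soon as the mean cost of the first $k$ plays exceeds $\theta+\delta+\sqrt{\lambda/k}$, and *accepts* if this never happens.

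A *batch* consists of at most $B$ tests and always occupies exactly $Bm$ arrivals of the run. Spare arrivals play $b$.

**Algorithm 1: Shared List Halving (one run, with context $x$)**

```
v ← 1;  w ← 1;  b ← any action
while w ≥ 16λ²δ do                                       (a phase)
    u ← δ⌊w/(3δ)⌋;  η ← u/λ²;  B ← 2R + ⌈w√(SKG/N)⌉
    for s = 1, …, Iλ do                                  (a pass)
        i ← ⌈s/λ⌉;  θ ← v − u − sη;  List ← A_i;  L ← 2^i
        while L > B do
            pad List with blanks to L slots
            choose B slots uniformly without replacement
            test the actions in these slots as one batch
            receive H_1, …, H_R from adviser (w, s, L)
            report the accepted actions to that adviser
            List ← List ∩ (H_1(x,v) ∪ … ∪ H_R(x,v));  L ← L/2
        test every action in List as one batch
        if some action was accepted in this pass then
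            b ← that action;  v ← v − u;  leave the for loop
    w ← w − u
play b on all remaining arrivals
```

All runs go through the same sequence of values $(w,u,\eta,B)$. In every phase $w/4\le u\le w/3$. Hence $\eta\ge4\delta$, and there are $O(\lambda)$ phases. The value $v$ always lies in $\{0,\delta,\dots,1\}$.

**Advisers.** Runs communicate only through the advisers, one for each triple $(w,s,L)$. To build an adviser, apply Lemma 1 with $h=\lfloor L/(2R)\rfloor$ to the menus of

$$(x,\;v-u-s\eta,\;A_i),\qquad x\in[N],\quad v\in\{0,\delta,\dots,1\}.$$

We view each $H\in\mathcal H$ as assigning a list of actions $H(x,v)$ to each pair $(x,v)$. A union of $R$ lists has at most $L/2$ actions, so List always fits in its slots.

The adviser has $R$ learners. Each keeps weights on $\mathcal H$, initially all equal to one. When a run consults the adviser, learner $r$ independently draws $H_r$ with probability proportional to its weights. After the report, define

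$$g_r(H)=\mathbf 1\Big\{H(x,v)\text{ contains an accepted action outside }\textstyle\bigcup_{r'<r}H_{r'}(x,v)\Big\}.$$

Learner $r$ multiplies the weight of each $H$ by $2^{g_r(H)}$.

An accepted action need not be a leader, so runs with many hits could drown out the reports of runs with few. The growing sets $A_i$ prevent this, because a run with many hits meets one in a small set and usually leaves the phase early. The decreasing thresholds ensure that whatever a pass can accept already counted as a hit in earlier passes.

We begin the analysis by removing two unlikely events. Imagine that each test draws all $m$ of its outcomes in advance. Call it *accurate* if, for every $k\le m$, the mean cost of its first $k$ plays is within $\sqrt{\lambda/k}$ of $\ell(x,a)$. Call the permutation *regular* if, for all $x$, all $\theta$ and all $0\le j<i\le I$,

$$x\text{ has no }\theta\text{-hit in }A_j\quad\Longrightarrow\quad x\text{ has at most }\lambda2^{i-j}\ \theta\text{-hits in }A_i.\tag{3}$$

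**Lemma 3.** *The permutation is regular with probability $1-O(1/T)$, and each test is accurate with probability $1-O(1/T^2)$. An accurate test accepts every $\theta$-hit, and accepts only $(\theta+\eta)$-hits. If $\theta+\eta\le v$, the sum of $(\ell(x,a)-v)_+$ over its plays is at most $1+8\lambda/\eta$.*

The proof is in Appendix C. From now on we fix a regular permutation and draw the outcomes of each test conditionally on that test being accurate. At most $T$ tests are started, so a coupling shows that this changes the regret by $O(1)$. Different tests still use independent randomness.

Fix a phase. For a run that enters it with value $v$, call a $(v-u-s\eta)$-hit an *$s$-hit*. Pass $s$ accepts every tested $s$-hit and accepts only $(s-1)$-hits.

**Lemma 4.** *Let $i=\lceil s/\lambda\rceil$ and $\Gamma=24R\lambda^2G/B$. Let $E_s$ be the expected number of $(s-1)$-hits in $A_i$, summed over the runs that start pass $s$. The expected number of runs that have an $s$-hit in $A_i$ but finish pass $s$ without an acceptance is at most*

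$$\frac{E_s}{8\lambda^2}+\Gamma2^i.$$

Say that a run is *missed* in a phase if it finishes the phase without an acceptance although $\tilde V(x)\le v-2u$. The next bound is the key estimate. The number of contexts enters it only through $B$ and $G$.

**Lemma 5.** *The expected number of runs missed in a phase is at most $8\Gamma K=\tilde O(KG/B)$.*

Lemmas 4 and 5 are proved in Appendices D and E.

**Theorem 4.** *Under Property 1 with $\psi$ unknown, for all known cost tables and every fixed context sequence, Algorithm 1 has regret*

$$\tilde O\big(\sqrt{NT}+K^{1/3}T^{2/3}\big).$$

*Proof.* Every accepted action has rounded cost at most $v-u$. Hence $\tilde\ell(x,b)\le v$ at all times.

A run that has never been missed also satisfies $v-\tilde V(x)\le w$. This holds initially. A phase with an acceptance lowers both $v$ and $w$ by $u$. After a phase with no acceptance and no miss, $v-\tilde V(x)<2u\le w-u$.

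Since $\tilde V\le V$, the regret of playing $a$ is at most

$$(\ell(x,a)-v)_++\big(v-\tilde V(x)\big).\tag{4}$$

The first term of (4) is at most $\delta$ for a play of the incumbent. In one phase, a run performs at most $\lambda^2$ passes of at most $\lambda$ batches each, and hence at most $\lambda^3B$ tests. By Lemma 3, these tests contribute $\tilde O(B/w)$ to the first term.

We bound the second term of (4) in three parts.

- A phase occupies at most $\lambda^3Bm=\tilde O(B/w^2)$ arrivals of a run. A run not yet missed contributes $\tilde O(B/w)$ during that phase.
- A run first missed in a phase of width $w$ contributes at most $Sw$ afterwards, because $v$ never increases.
- A run that finishes all phases without being missed contributes at most $16\lambda^2\delta$ per later arrival.

Summing over the at most $2N$ runs and applying Lemma 5 gives

$$\mathrm{Regret}(T)\le\tilde O\Big(\frac TG\Big)+\sum_{\text{phases}}\tilde O\Big(\frac{NB}{w}+\frac{SwKG}{B}\Big).$$

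We have $1/w\le G$ and $NS\le2T$. By the choice of $B$, each summand is $\tilde O(NG+\sqrt{KGT})$. There are $O(\lambda)$ phases, so

$$\mathrm{Regret}(T)\le\tilde O\big(NG+\sqrt{KGT}+T/G\big).$$

By the choice of $G$, each of these terms is $O(\sqrt{NT}+K^{1/3}T^{2/3})$. □

Theorems 1, 3 and 4 together establish Table 1. They also settle the case of continuous actions, as Appendix F shows.

**Corollary 1.** *Let the action set be $[0,1]$. Suppose $c$ and $Q$ are 1-Lipschitz in $a$, $p$ is nonincreasing in $a$, and Property 1 holds with $\psi$ unknown. Then the minimax regret is*

$$\tilde\Theta\big(\sqrt{NT}+\min\{N^{1/3}T^{2/3},\,T^{3/4}\}\big).$$

**Remark 1. Efficient Implementation for Few Cost Profiles.** Suppose the pair $(c(x,\cdot),Q(x,\cdot))$ takes only $\kappa$ distinct values, for example one per box size. For a given adviser, a leader then depends only on the profile and on $v$. We may take $\mathcal H$ to be all maps from these $\kappa(G+1)$ pairs to single actions. Then $\ln|\mathcal H|\le2\kappa G\lambda$, and Lemma 4 holds with $\kappa\Gamma$ in place of $\Gamma$. The weights factor over the pairs. For bounded $\kappa$, Theorem 4 is therefore attained in polynomial time.

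**Remark 2. Personalized Pricing.** Let $a\in[0,1]$ be a posted price, and let failure mean no sale. With $c=1-a$ and $Q=a$, the cost is one minus the revenue. Property 1 says that the valuation distributions of $N$ customer segments form a chain under first-order stochastic dominance. After reversing the price axis, the upper bound of Corollary 1 applies. It requires neither the order of the segments nor any regularity of demand.

## 6. Conclusions

Monotone failure probabilities let a provider share information across contexts without knowing how the contexts are ordered. The price of that ignorance is $\tilde\Theta(\sqrt{NT})$, the regret of one two-action problem per context. The action ordering cannot be dispensed with in the same way.

Three questions remain open. We do not know whether Theorem 4 can be attained in polynomial time for every cost table. Our tests rely on contexts recurring, so contexts described by continuous features need a different argument. Finally, our proof does not cover arrivals that react to the provider's decisions.

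## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Brukhim N, Carmon D, Dinur I, Moran S, Yehudayoff A (2022) A characterization of multiclass learnability. *FOCS*.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Flammarion N, Mao C, Rigollet P (2019) Optimal rates of statistical seriation. *Bernoulli* 25(1):623–653.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Freund Y, Schapire RE (1997) A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55(1):119–139.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript submitted to *Management Science*.

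Jain P, Pal S (2023) Online low rank matrix completion. *ICLR*.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. *Discrete Mathematics* 41(2):167–172.

Ma W, Cai TT (2025) Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

Mao C, Pananjady A, Wainwright MJ (2020) Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Annals of Statistics* 48(6):3183–3205.

Pal S, Suggala AS, Shanmugam K, Jain P (2023) Optimal algorithms for latent bandits with cluster structure. *AISTATS*.

Pilliat E, Carpentier A, Verzelen N (2023) Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133.

Saad EM, Verzelen N, Carpentier A (2023) Active ranking of experts based on their performances in many tasks. *ICML*.

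Streeter M, Golovin D (2008) An online algorithm for maximizing submodular functions. *NeurIPS*.

Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93.

## Appendix A: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We follow the argument of Auer et al. (2002). Fix $x$ and condition on the other hidden actions, so that $a_x^*$ is uniform on a set of size $k'\ge k$. Let $P_a$ be the law of the history when $a_x^*=a$. Let $P_0$ be the law when row $x$ equals $p_0(x,\cdot)$.

Write $T_{x,a}$ for the number of plays of $(x,a)$. Since all failure probabilities lie in $[1/4,3/4]$,

$$\mathrm{KL}(P_0\|P_a)\le6\Delta^2\,\mathbb E_0T_{x,a},\qquad\sum_a\mathbb E_0T_{x,a}\le T/n.$$

Let $\hat a_t$ be the action the algorithm would choose in round $t$ if $x_t=x$. Pinsker's and Jensen's inequalities give

$$\frac1{k'}\sum_aP_a(\hat a_t=a)\le\frac1{k'}+\sqrt{\frac{3\Delta^2T}{nk'}}\le\frac34.$$

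Since $x_t$ is independent of the past, each round has expected regret at least $\Delta/8$. □

*Proof of Theorem 2.* Draw distinct actions $a_1^*,\dots,a_N^*$ uniformly. Let $T'=\lfloor T/N\rfloor\ge K$ and $\Delta=\sqrt{K/T'}/10$. Set $Q=1/2$ and

$$p(x,a)=\tfrac12-\Delta\mathbf 1\big\{a\in\{a_x^*,\dots,a_N^*\}\big\},\qquad c(x,a)=\tfrac12\mathbf 1\big\{a\in\{a_{x+1}^*,\dots,a_N^*\}\big\}.$$

Property 1 holds in the natural ordering. Property 2 holds for any ordering that ends with $a_1^*,\dots,a_N^*$.

Present the contexts in the order $N,N-1,\dots,1$, for $T'$ rounds each, and fill any remaining rounds with context 1. At the start of the block for $x$, given $a_{x+1}^*,\dots,a_N^*$ and everything observed, $a_x^*$ is uniform on at least $K/2+1$ actions. Lemma 2 with one context gives regret at least $\Delta T'/8$ in this block. Summing over the $N$ blocks proves the claim. □

## Appendix B: Proof of Theorem 3

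**(a)** Apply Exp3 (Auer et al. 2002) separately to each of the at most $2N$ runs of Section 5. Each has regret $O(\sqrt{KS\log K})$.

**(b)** Break ties between contexts by attaching an independent uniform label to each arrival. We first describe an estimate at accuracy $w$, based on $n\le 2T$ rounds played with a fixed randomized policy.

Let $k=\lceil1024\lambda/w^2\rceil$. For a pair $(x,a)$, take the $k$ nearest plays of $a$ on each side of $x$. Form the interval from the left failure frequency minus $w/32$ to the right failure frequency plus $w/32$. Use $[0,1]$ if either side has too few plays. Call the pair *resolved* if its interval has width at most $w/4$.

Conditional on the pairs played, Hoeffding's inequality shows that all frequencies over $k$ consecutive plays of an action are within $w/32$ of their means, except with probability $2ne^{-2\lambda}$. On this event every interval contains $p(x,a)$. A pair is also resolved whenever $p$ increases by at most $w/8$ between its two $k$th neighbors.

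Add a fresh pair drawn from the same policy. Among the $n+1$ exchangeable pairs, each action has at most $2k$ pairs with too few neighbors. The increases between $k$th neighbors sum to at most $2k$, so at most $16k/w$ of them exceed $w/8$. The fresh pair is therefore unresolved with probability $\tilde O(K/(w^3n))$.

The algorithm has phases $w=1,1/2,\dots$ while $w>(K/T)^{1/3}$. Every context has an active set of actions, initially $[K]$, and is either live or frozen. At the start of phase $w$, the active set of a live context contains an optimal action, and all its actions have regret at most $w$.

A phase consists of $\lambda$ blocks of $n_w=\lceil\sqrt{KT/w^3}\rceil$ rounds. A live context plays uniformly among its active actions not yet resolved in this phase. A frozen context, or one with no unresolved action, plays its first active action. If a block resolves fewer than half of a live context's unresolved actions, that context is frozen permanently. The expected probability mass frozen in a block is at most twice the probability that a fresh pair is unresolved.

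After $\lambda>\log_2K$ blocks, all active actions of live contexts are resolved. Convert their intervals into cost intervals. Remove each action whose lower bound exceeds the smallest upper bound. An optimal action survives, and all survivors have regret at most $w/2$. After the last phase, every context plays an active action.

Contexts frozen in phase $w$ have regret at most $w$ per later arrival. The regret charged to that phase is thus

$$\tilde O\Big(n_ww+Tw\cdot\frac{K}{w^3n_w}\Big)=\tilde O\big(\sqrt{KT/w}\big).$$

The sum over phases is $\tilde O(K^{1/3}T^{2/3})$. Live contexts add at most $T(K/T)^{1/3}$ after the last phase, and the exceptional events add $O(1)$.

**(c)** Use the runs and phases of Algorithm 1 with $G=\lceil(T/N)^{1/3}\rceil$. Replace the passes of a phase by at most $G+1$ tests with $\theta=v-2u$ and $\eta=u$. For each $j\in\{0,\dots,G\}$, test the strongest action with $j(x,a,\theta)=j$, if there is one.

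By Property 2, if any action is a $\theta$-hit, then so is the tested action with the same $j$. Hence no run is missed. As in the proof of Theorem 4, each phase contributes $\tilde O(G/w)\le\tilde O(G^2)$ per run. The total regret is $\tilde O(NG^2+T/G)=\tilde O(N^{1/3}T^{2/3})$. □

## Appendix C: Proof of Lemma 3

Condition (3) is trivial for $j=0$. For $j\ge1$, condition on the set $A_i$. Then $A_j$ is a uniformly random subset of it of size $2^j$. If $A_i$ contains more than $\lambda2^{i-j}$ hits, $A_j$ avoids them with probability at most $e^{-\lambda}$. As $\theta$ varies, each context has at most $K$ nonempty sets of hits. A union bound gives failure probability at most $NK\lambda^2e^{-\lambda}=O(1/T)$.

By Hoeffding's inequality, a test is inaccurate with probability at most $2me^{-2\lambda}$. This is $O(1/T^2)$ because $m\le\lambda G^2+1$.

Now consider an accurate test. If $\tilde\ell\le\theta$, then $\ell\le\theta+\delta$, so the test never rejects. If $\tilde\ell>\theta+\eta$, the mean cost after $m$ plays exceeds

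$$\theta+3\eta/4\ge\theta+\delta+\sqrt{\lambda/m},$$

so the test rejects by then.

For the last claim we may assume $\ell>v\ge\theta+\eta$. Then $\ell-\theta-\delta\ge\frac34(\ell-\theta)$. The test rejects once $2\sqrt{\lambda/k}<\ell-\theta-\delta$, so it makes at most $1+8\lambda/(\ell-\theta)^2$ plays. Each play contributes at most $\min\{1,\ell-\theta\}$. □

## Appendix D: Proof of Lemma 4

Fix an adviser $(w,s,L)$. It has $n=N(G+1)$ menus and $D\le2^i(G+2)\le3G2^i$ items, so $\ln(nD)\le\lambda$. Since $L>B\ge2R$, its list size satisfies $h\ge L/(4R)$. Lemma 1 gives

$$\ln|\mathcal H|\le\frac{12R\lambda G2^i}{L}.\tag{5}$$

It also gives a fixed $H^*\in\mathcal H$ whose lists contain the leaders of all these menus.

Say that a run *loses its leader* at this adviser if all of the following hold:

- the run consults the adviser;
- its leader is an $s$-hit and belongs to its current List;
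- its leader belongs to none of $H_1(x,v),\dots,H_R(x,v)$.

Let $M$ be the expected number of such runs, and put $\rho=B/L$.

Consider the slots a run chooses for the batch just before the consultation. The batch has fixed length and the context sequence is fixed. So the choice affects neither whether the batch ends nor when it ends. The run makes no report during the batch, so the choice does not affect the adviser's weights before the consultation. It is therefore independent of the event that the run loses its leader.

Each action in List is chosen with probability $\rho$. Hence the expected number of runs that both lose their leader and test it in this batch is $\rho M$. In each such run the leader is accepted, so $g_r(H^*)=1$ for every $r$. With sums taken over all consultations,

$$\mathbb E\sum g_r(H^*)\ge\rho M\qquad\text{for every }r.\tag{6}$$

Let $\bar g_r$ be the average of $g_r$ under learner $r$'s current weights. The update multiplies that learner's total weight by $1+\bar g_r\le e^{\bar g_r}$. Comparing the final total weight with the weight of $H^*$ gives

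$$\sum\bar g_r\ge(\ln2)\sum g_r(H^*)-\ln|\mathcal H|.\tag{7}$$

Given the weights, the draw $H_r$ is independent of the accepted set and of $H_1,\dots,H_{r-1}$. Thus $\mathbb E\sum g_r(H_r)=\mathbb E\sum\bar g_r$.

At each consultation, $\sum_rg_r(H_r)$ is at most the number of accepted actions, because each positive term covers a new one. Accepted actions are $(s-1)$-hits in $A_i$, and each such hit is tested in this batch with probability at most $\rho$. Summing (7) over $r$ and using (6),

$$\rho E_s\ge R\big(\rho M\ln2-\ln|\mathcal H|\big).$$

By (5),

$$M\le\frac{2E_s}R+\frac{24R\lambda G2^i}B.$$

Now suppose a run has an $s$-hit in $A_i$. By (1), its leader is an $s$-hit. If the run finishes the pass without losing its leader, the last batch accepts that leader. So every run counted in the lemma loses its leader at one of the at most $\lambda$ advisers of the pass. Summing the bound on $M$ over these advisers and using $R=16\lambda^3$ completes the proof. □

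## Appendix E: Proof of Lemma 5

For $(i-1)\lambda\le s\le i\lambda$, let $y_{i,s}$ be the expected number of runs that finish the first $s$ passes without an acceptance and have an $s$-hit in $A_i$. For $s=0$, we count the runs that start the phase and have a $0$-hit in $A_1$. We show by induction on $i$ that

$$y_{i,i\lambda}\le4\Gamma2^i.\tag{8}$$

Fix $s$ with $(i-1)\lambda<s\le i\lambda$. Consider a run that starts pass $s$ and has an $(s-1)$-hit in $A_i$. Let $j\ge1$ be the least index such that $A_j$ contains such a hit. By (3), the run has at most $\lambda2^{i-j+1}$ of these hits in $A_i$.

If $j=i$, the run is counted by $y_{i,s-1}$. If $j<i$, then $s-1\ge j\lambda$. Since the thresholds decrease, the run has a $(j\lambda)$-hit in $A_j$, and so it is counted by $y_{j,j\lambda}$. The induction hypothesis gives

$$E_s\le2\lambda y_{i,s-1}+\sum_{j<i}\lambda2^{i-j+1}y_{j,j\lambda}\le2\lambda y_{i,s-1}+8\lambda^2\Gamma2^i.$$

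By Lemma 4,

$$y_{i,s}\le\tfrac14y_{i,s-1}+2\Gamma2^i.$$

There are at most $2N$ runs, so iterating this inequality $\lambda$ times gives

$$y_{i,i\lambda}\le2N4^{-\lambda}+\tfrac83\Gamma2^i.$$

Since $B\le2R+T^2$, we have $\Gamma\ge T^{-2}\ge2N4^{-\lambda}$. This proves (8).

Finally, $I\le\lambda$, so the last threshold $v-u-I\lambda\eta$ is at least $v-2u$. Every missed run therefore has an $(I\lambda)$-hit in $A_I=[K]$. The expected number of missed runs is at most $4\Gamma2^I\le8\Gamma K$. □

## Appendix F: Proof of Corollary 1

Rounding an action up to the grid $\{1/K,\dots,1\}$ does not increase $p$. It therefore increases $\ell$ by at most $2/K$. Theorem 4 with $K=\lceil T^{1/4}\rceil$ gives regret $\tilde O(\sqrt{NT}+T^{3/4})$. Theorem 3(c) with $K=T$ gives $\tilde O(N^{1/3}T^{2/3})$.

For the lower bound, use the construction of Theorem 1(a) with

$$g=1,\qquad n=\min\{N,\lceil T^{1/4}\rceil\},\qquad K=k=\lceil2(T/n)^{1/3}\rceil.$$

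Here $n\le2k$, so (2) holds. The regret is $\Omega(n^{1/3}T^{2/3})=\Omega(\min\{N^{1/3}T^{2/3},T^{3/4}\})$.

To embed this instance, place the $K$ actions at equally spaced points of $[0,1]$, including both endpoints. Interpolate $c$ linearly, and let $p$ take its value at the nearest grid point at or below $a$. Then $c$ is increasing and 1-Lipschitz. An action off the grid gives the same feedback as the grid point below it, at a higher cost, so the lower bound carries over. The same embedding of Theorem 1(c) with $K=2$ gives $\Omega(\sqrt{NT})$. □
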